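\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title{Overrelaxation for Second-Order Langevin SPDEs:\\ Dynamical Exponent One for the $\varphi^4_2$ and $\varphi^4_3$ Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Checkerboard overrelaxation is a local scheme that preserves a lattice Gibbs measure exactly and formally discretizes a second-order Langevin stochastic partial differential equation (SPDE). For free fields it lowers the dynamical exponent from $z=2$ to $z=1$. We prove that it does the same for the renormalized $\varphi^4_2$ and $\varphi^4_3$ fields, at every coupling, and uniformly in the volume whenever the susceptibility is bounded. At lattice spacing $\eps$ the relaxation time is of exact order $\eps^{-1}$ in two dimensions, and of order $\eps^{-1}$ up to a logarithmic factor in three. The proof combines a version of Krein's strong stability argument for Markov operators with a new bound on the Hessian of the $\varphi^4_3$ action, whose nonconvexity of order $\eps^{-1}$ is shown to be effectively logarithmic. In one dimension we also prove strong convergence of the scheme to the nonlinear SPDE.
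\end{abstract}

\section{Introduction}

This paper is about the long-time simulation of
\begin{equation}\label{eq:spde}
\begin{aligned}
\partial_t u(t,s)&=p(t,s)\;,\\
\partial_t p(t,s)&=\Delta u(t,s)-V'(u(t,s))-\Gamma p(t,s)+\sqrt{2\Gamma}\,\dot W(t,s)\;,
\end{aligned}
\end{equation}
in which
\begin{itemize}
\item $s$ ranges over a torus of side $L\ge1$ and dimension $d\le3$;
\item $V:\R\to\R$ is a potential that need not be convex;
\item $\Gamma>0$ is the friction and $\dot W$ is a spacetime white noise.
\end{itemize}
At equilibrium, $u$ has formal density proportional to $\exp(-\int\frac12|\nabla u|^2+V(u))$. For $d=1$ this is a path measure. For $d=2,3$ and a quartic $V$ with a divergent negative mass term, it is the Euclidean $\varphi^4_d$ field.

One reason to sample such a measure with a second-order equation is speed. On a lattice of spacing $\eps$, diffusive methods like the heat bath (or Gibbs sampler) need about $\eps^{-2}$ sweeps to decorrelate, while a wave travels a unit distance in $\eps^{-1}$ steps. An algorithm that needs $\eps^{-z+o(1)}$ sweeps is said to have \emph{dynamical exponent} $z$. The problem is to discretize \eqref{eq:spde} so that the lattice measure is exactly invariant and $z=1$.

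A first difficulty comes from the high frequencies, all of which are excited. Bou-Rabee \cite{Bo2017} showed that they cause resonance instabilities in standard splittings. Guided by Krein's theory of strong stability \cite{Kr1950}, he replaced the exact linear flow by its Cayley approximation, and fixed the invariant measure by a global Metropolis step. The stability and accuracy results in \cite{Bo2017} are for the linear equation with $d=1$, and the dimension-free bounds for the related schemes of \cite{KRBM2020} are proved there for harmonic potentials. For nonlinear equations there are also unadjusted schemes, which approximate the invariant measure without preserving it \cite{LBG2023}.

Lattice field theorists use a different device, \emph{overrelaxation} \cite{Ad1981,BW1987,Cr1987,Ne1998}, in which each variable is approximately reflected within its conditional law. Invariance is then automatic, and the link with a damped wave equation goes back to Garabedian \cite{Ga1956}. For free fields, Fourier analysis gives $z=1$ \cite{Neu1987,Wo1992a,HK1998}. For interacting fields $z\approx1$ is seen in simulations, e.g.\ in \cite{Wo1992b}, but we know of no proof for a renormalized field.

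Here a second difficulty appears. Hypocoercivity \cite{DMS2015} gives the continuous-time dynamics a rate of order $\rho/\sqrt{\rho+K}$, where $\rho$ is the Poincar\'e constant and $-K$ is a pointwise lower bound on the Hessian of the action \cite{CLW2023}. Accelerated samplers in discrete time were recently built from the proximal sampler \cite{CCLZ2026,YGC2026}, from Metropolized kinetic Langevin dynamics \cite{Bo2026}, and for conditionally conjugate models \cite{AG2027}. The closest of these to our analysis is \cite{CCLZ2026}, which applies hypocoercivity to a chain containing a reflection. For $\varphi^4_3$, however, $K$ is of order $\eps^{-1}$. Even a discretization that lost nothing from the rate above would only give $z\le3/2$. A perturbation argument based on a density with respect to the free field is not available either, since the two measures are mutually singular in the limit \cite{BG2021}.

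We overcome both difficulties and prove that overrelaxation has $z=1$ for $\varphi^4_2$ and $\varphi^4_3$.

\section{Main Results}\label{sec:main}

Let $\Lambda=(\eps\mathbb Z/L\mathbb Z)^d$, where $L/\eps$ is an even integer. Let $D$ be the forward difference gradient and, from now on, let $\Delta=-D^*D$. The target measure and its Dirichlet form are
\begin{equation}\label{eq:pi}
\pi(du)\propto\exp\Big(-\eps^d\sum_{s\in\Lambda}\big[\tfrac12|Du_s|^2+V(u_s)\big]\Big)du\;,\qquad
\mathcal D(F)=\eps^{-d}\sum_{s\in\Lambda}\E_\pi\Big|\frac{\partial F}{\partial u_s}\Big|^2 .
\end{equation}

Our starting point is that the Cayley map of \cite{Bo2017} is a product of two reflections. Give $(u,p)$ the density proportional to $\exp(-\frac12u\cdot Au-\frac12|p|^2)$, and set $x=u$ and $y=u+\frac{\Delta t}2p$. Reflect $x$ about its conditional mean given $y$, and then $y$ about its conditional mean given the new $x$:
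\[
x'=2\big(I+\tfrac{\Delta t^2}4A\big)^{-1}y-x\;,\qquad y'=2x'-y\;.
\]
In the original variables this reads $u'-u=\frac{\Delta t}2(p+p')$ and $p'-p=-\frac{\Delta t}2A(u+u')$, which is the Cayley map. This suggests treating a nonlinear force by reflecting within the nonlinear conditional laws, with no splitting of the force. It is practical to do so when $x$ and $y$ are the values of the field on the even and odd sites, since each conditional law is then a product.

\begin{algorithm}[Checkerboard Overrelaxation]\label{algo}
Fix $\gamma\in(0,1]$ and one of the two rules below. One sweep updates all odd sites independently, and then all even sites. Here $v$ is the current value at a site and $\nu$ is its conditional density given the other sites.
\begin{description}
\item[(Rule A)] Let $\tau$ be the increasing map that carries the standard normal law to $\nu$. Draw a standard normal $\mathcal N$ and replace $v$ by
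\[
\tau\Big(-(1-\gamma)\tau^{-1}(v)+\sqrt{1-(1-\gamma)^2}\;\mathcal N\Big).
\]
\item[(Rule M)] With probability $\gamma$, redraw $v$ from $\nu$. Otherwise propose $2v_*-v$, where $v_*$ is the mode of $\nu$, and accept with probability $1\wedge\nu(2v_*-v)/\nu(v)$.
\end{description}
\end{algorithm}

Rule A is Adler's update \cite{Ad1981} in Gaussian coordinates. Rule M mixes the heat bath with a Metropolized reflection of the kind introduced in \cite{BW1987,Cr1987}. Both preserve $\pi$, and both reduce to the heat bath when $\gamma=1$. In all the cases below, $\nu$ is strictly log-concave for small $\eps$, so $v_*$ is unique.

Let $T$ be the transition operator of one sweep and let $L^2_0$ be the space of mean-zero functions in $L^2(\pi)$. The \emph{relaxation time} is
\[
\trel=\min\big\{n\ge1:\ \|T^n\|_{L^2_0\to L^2_0}\le\tfrac12\big\}.
\]
Since $\|T^n\|_{L^2_0\to L^2_0}\le2^{-\lfloor n/\trel\rfloor}$, the exponential and integrated autocorrelation times of every observable are at most $2\trel$.

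For $d\in\{2,3\}$, $\lambda>0$ and $\mu\in\R$, the $\varphi^4_d$ measure is \eqref{eq:pi} with
\begin{equation}\label{eq:phi4}
V(u)=\frac\lambda4u^4+\frac{\mu_\eps}2u^2\;,\qquad
\mu_\eps=\mu-3\lambda G_1(0)+6\lambda^2\|G_1\|_3^3\;.
\end{equation}
Here $G_r$ denotes both $(r^2-\Delta)^{-1}$ and its convolution kernel. Kernels, the norms $\|\cdot\|_q$ and the inner product $(\cdot,\cdot)$ on $\Lambda$ refer to the measure $\eps^d\sum_s$. Set
\[
\chi=\eps^d\sum_{s\in\Lambda}\E_\pi(u_0u_s)\;,\qquad
\ell=\begin{cases}1&\text{if }d=2,\\ \log(1/\eps)&\text{if }d=3.\end{cases}
\]
The susceptibility $\chi$ is bounded as $\eps\to0$ for all $\lambda$, $\mu$ and fixed $L$. It is also bounded uniformly in $L$ throughout the high temperature phase $\mu>\mu_c(\lambda)$; see \cite[\S1]{BD2024}. We prove three theorems.

\paragraph{1. Dynamical Exponent One.} The first is the main result of the paper.

\begin{theorem}\label{thm:main}
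Let $d\in\{2,3\}$, $\lambda>0$, $\mu\in\R$, $\bar\chi<\infty$ and $\kappa>0$. There are $C,\eps_0>0$, depending only on these parameters, such that the following hold for the $\varphi^4_d$ measure whenever $\eps\le\eps_0$, $L\ge1$ and $\chi\le\bar\chi$.
\begin{enumerate}
\item For either rule and every $\gamma\in(0,1]$,
\[
\trel\le C\Big(\frac{\ell^{1+\kappa}}{\gamma}+\frac{\gamma}{\eps^2}\Big).
\]
In particular, $\gamma=\eps\sqrt\ell$ gives $\trel\le C\eps^{-1}\ell^{1/2+\kappa}$.
\item Every sweep made of a $\pi$-preserving update of the odd sites and a $\pi$-preserving update of the even sites has $\trel\ge\sqrt\chi/(4\eps)$. The heat bath has $\trel\ge\chi/(4\eps^2)$. Moreover, $\chi\ge1/(C\ell)$.
\end{enumerate}
\end{theorem}

Thus the heat bath has $z=2$, overrelaxation has $z=1$, and no checkerboard scheme has a smaller exponent. The exponent refers to the continuum limit at fixed $\lambda$ and $\mu$. We make no claim about the limit $\mu\downarrow\mu_c(\lambda)$.

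\paragraph{2. Effective Convexity.} The Hessian of the action is $\eps^d(-\Delta+V''(u))$. At $u=0$ the lowest eigenvalue of $-\Delta+V''(u)$ is $\mu_\eps$, which is of order $-\eps^{-1}$ when $d=3$. The key estimate says that smooth vector fields feel only a logarithmic part of this.

\begin{theorem}\label{thm:hessian}
Under the hypotheses of Theorem~\ref{thm:main}, every $Z\in C_c^\infty(\R^\Lambda;\R^\Lambda)$ satisfies
\[
\E_\pi\big[Z\cdot(-\Delta+V''(u))Z\big]\ \ge\ -\frac12\sum_{s\in\Lambda}\mathcal D(Z_s)-C\ell^{1+\kappa}\,\E_\pi|Z|^2\;,
\]
where $\cdot$ and $|\cdot|$ are the Euclidean inner product and norm.
\end{theorem}

\paragraph{3. Accuracy and Ergodicity in One Dimension.} For $d=1$, Rule A gives an integrator for the nonlinear equation \eqref{eq:spde} with no rejections. We regard the output of successive half sweeps as rows $u^n_j$, with $n+j$ even, that approximate $u(n\eps,j\eps)$. Let $u^{\rm free}$ solve the linear wave equation with the same initial data as $u$, and set $u^n_j=u^{\rm free}(n\eps,j\eps)$ for $n=0,1$. In the update from $u^{n-1}_j$ to $u^{n+1}_j$ we take $\mathcal N=W(\Diamond^n_j)/(\sqrt2\eps)$, where $\Diamond^n_j=\{|t-n\eps|+|s-j\eps|<\eps\}$. These diamonds are disjoint and have area $2\eps^2$, so the $\mathcal N$'s are independent standard normals.

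\begin{theorem}\label{thm:1d}
Let $d=1$ and fix $L$, $\Gamma$ and $t_*>0$. Let $V$ be smooth, with $V''$ bounded and $V(v)-cv^2$ bounded for some $c>0$. Use Rule A with $\gamma=2\Gamma\eps/(2+\Gamma\eps)$. Then for small $\eps$, with constants independent of $\eps$:
\begin{enumerate}
\item The scheme preserves $\pi$, and $\trel\le C/\eps$. That is, it relaxes in physical time $O(1)$.
\item If $u^{\rm free}$ is independent of $W$ and $\frac12$-H\"older as a map into $L^2(\mathbb P)$, then
\[
\max_{n\eps\le t_*}\max_j\ \big(\E|u^n_j-u(n\eps,j\eps)|^2\big)^{1/2}\le C\sqrt\eps\;.
\]
\end{enumerate}
\end{theorem}

The H\"older condition holds for equilibrium data, whose momentum is white noise.

\paragraph{Organization of Paper.} Section~\ref{sec:why} gives general upper and lower bounds on $\trel$ and proves Theorem~\ref{thm:1d}. Section~\ref{sec:phi4} proves Theorems~\ref{thm:hessian} and~\ref{thm:main}. Section~\ref{sec:end} lists what remains open.

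\section{Rationale for Overrelaxation}\label{sec:why}

We first show that both rules nearly reverse the sign of linear functions. We then show that slow modes of $T$ can only occur at frequency zero, and rule those out with a test function that is nearly linear in each block.

\subsection{Preliminaries}

\paragraph{Lattice units.} Put $h=\eps^2/(2d)$, $c_\eps^2=\eps^{2-d}/(2d)$ and $u=c_\eps\phi$. Both rules commute with this rescaling. Write $\phi=(x,y)$, where $x=(x_i)$ and $y=(y_j)$ are the even and odd values. Then $\pi\propto e^{-U}$ with
\begin{equation}\label{eq:U}
U(\phi)=\sum_{s}w(\phi_s)-x\cdot By\;,\qquad w(v)=\tfrac12v^2+\eps^dV(c_\eps v)\;,
\end{equation}
where $2dB$ is the even--odd adjacency matrix. Let $\nabla$ be the gradient in $\phi$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$, with Euclidean and Frobenius norms for vector and matrix values. Then
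\begin{equation}\label{eq:units}
w''=1+hV''\;,\qquad\nabla^2U=h(-\Delta+V''(u))\;,\qquad\|\nabla F\|^2=h\,\mathcal D(F)\;.
\end{equation}
\emph{Until \S\ref{sec:1d} we only use that $e^{-U}$ is integrable, that $B$ has operator norm at most $1$, and that $w$ is smooth with $w''\ge1/2$ of polynomial growth.} The potential $U$ need not be convex.

\paragraph{One site.} The conditional law of $\phi_s$ is $\nu_b\propto e^{-U_b}$, where $U_b(v)=w(v)-bv$, evaluated at $b=b_s$. Here $b_i=(By)_i$ and $b_j=(B^{\rm T}x)_j$. Since $w''\ge1/2$, every product of such laws satisfies the Poincar\'e inequality $\Var F\le2\,\E|\nabla F|^2$; see \cite{BGL2014} for this and other standard functional inequalities.

Let $m(b)$ and $v_*(b)$ be the mean and the mode of $\nu_b$. We have $(v-v_*)U_b'(v)\ge\frac12(v-v_*)^2$, so integration by parts gives
\begin{equation}\label{eq:moments}
\E_{\nu_b}(v-v_*)^2\le2\;,\qquad\E_{\nu_b}(v-v_*)^4\le12\;.
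\end{equation}
We measure how far $\nu_b$ is from Gaussian by
\[
\omega(b)=\Var_{\nu_b}(w'')^{1/2}+|m(b)-v_*(b)|\;.
\]

\begin{lemma}\label{lem:site}
Let $q_b$ be the transition operator of either rule, and let $\xi(v)=v-m(b)$. Then $q_b$ is self-adjoint on $L^2(\nu_b)$ and has norm at most $1-\gamma$ on mean-zero functions. With absolute constants,
\[
\|q_b\xi+\xi\|_{L^2(\nu_b)}\lesssim\gamma+\omega(b)\;,\qquad0\le m'(b)\le2\;,\qquad|m''(b)|\lesssim\omega(b)\;.
\]
\end{lemma}

\begin{proof}
In this proof, norms and expectations refer to $\nu=\nu_b$. Let $\varsigma^2=1/\E w''\le2$ and $e=\varsigma^2U_b'-\xi$. Then $\E e=0$ and $e'=\varsigma^2(w''-\E w'')$, so $\|e\|^2\le8\Var(w'')$. We have $m'=\E\xi^2\le2$. Since $\E(\xi^2U_b')=2\E\xi=0$, we also have $m''=\E\xi^3=-\E(\xi^2e)$. This is $O(\omega)$ by \eqref{eq:moments}.

For Rule A, use the variable $z=\tau^{-1}(v)$. The Hermite polynomials in $z$ are eigenfunctions of $q_b$ with eigenvalues $(\gamma-1)^n$, which gives the first claim. The norm $\|\xi-\varsigma z\|$ is the quadratic Wasserstein distance between $\nu$ and $N(m,\varsigma^2)$. By the Gaussian Talagrand and log-Sobolev inequalities, it is at most $\varsigma^2\|U_b'-\xi/\varsigma^2\|=\|e\|$. Hence $\|q_b\xi+\xi\|\le\gamma\varsigma+2\|e\|$.

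For Rule M, $q_b=(1-\gamma)q^0$ on mean-zero functions, where $q^0$ is the reversible Metropolis kernel. This gives the first claim, and it remains to bound $q^0\xi+\xi$. Let $t=v-v_*$, let $\check\nu(v)=\nu(2v_*-v)$, and let $r=(1-\check\nu/\nu)_+$ be the rejection probability. Then $q^0t+t=2rt$, and centering gives $\|q^0\xi+\xi\|\le2\|rt\|$.

Let $\mathsf n$ be the density of $N(v_*,\varsigma^2)$, and let $H$ be $\sqrt{\nu/\mathsf n}$ minus its $\mathsf n$-mean. Gaussian integration by parts and the Gaussian Poincar\'e inequality give
\[
\int t^2H^2\,\mathsf n\le2\varsigma^2\int H^2\,\mathsf n+4\varsigma^4\int(H')^2\,\mathsf n\le6\varsigma^4\int(H')^2\,\mathsf n=\tfrac32\|\varsigma^2U_b'-t\|^2 .
\]
Since $r^2\nu\le4(\sqrt\nu-\sqrt{\check\nu})^2$ and $\mathsf n$ is symmetric about $v_*$,
\[
\|rt\|^2\le16\int t^2H^2\,\mathsf n\le24\,\|e-(m-v_*)\|^2\lesssim\omega^2 .\qedhere
\]
\end{proof}

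\paragraph{Half sweeps.} Let $P=\E(\,\cdot\,|x)$ and $Q=\E(\,\cdot\,|y)$. Let $R$ and $S$ be the transition operators of the odd and even half sweeps, so that $T=RS$. Given the frozen block, each is a tensor product of operators $q_b$. So $R$ and $S$ are self-adjoint, and
\begin{equation}\label{eq:RS}
RP=P\;,\qquad SQ=Q\;,\qquad\|R-P\|\le1-\gamma\;,\qquad\|S-Q\|\le1-\gamma\;.
\end{equation}
Set $\xi_i=x_i-m(b_i)$ and $\zeta_j=y_j-m(b_j)$. Given $x$, the $\zeta_j$ are independent and centered, with variance at most $2$. Therefore, if $Y=(Y_j)$ depends only on $x$,
\begin{equation}\label{eq:linear}
\|Y\cdot\zeta\|^2\le2\|Y\|^2\;,\qquad\|(I+R)(Y\cdot\zeta)\|^2\lesssim\sum_j\|(\gamma+\omega(b_j))Y_j\|^2 .
\end{equation}
For smooth $H$ we also have
\begin{equation}\label{eq:cond}
\|H-PH\|^2\le2\|\nabla_yH\|^2\;,\qquad\|\nabla PH\|\le3\|\nabla H\|\;.
\end{equation}
The first bound is the conditional Poincar\'e inequality. The second follows from $\nabla_xPH=P\nabla_xH+B\,P(\zeta H)$ and $|P(\zeta H)|^2\le2\Var(H|x)\le4P|\nabla_yH|^2$. Both \eqref{eq:linear} and \eqref{eq:cond} remain true with $(x,y,P,R,\zeta)$ replaced by $(y,x,Q,S,\xi)$.

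\subsection{Strong Stability of a Product of Two Reflections}

The next lemma is a discrete-time form of Wei's Gearhart--Pr\"uss theorem \cite{We2021}.

\begin{lemma}\label{lem:resolvent}
Let $T$ be a contraction on a complex Hilbert space. Suppose that $\|(z-T)f\|\ge\sigma\|f\|$ for all $f$ and all $|z|=1$. Then $\|T^n\|\le4/(\sigma(n+1))$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $a_k=\sin(\pi k/(n+1))$ and $g_k=a_kT^kf$ for $0\le k\le n+1$, and let $g_k=0$ otherwise. Then $g_{k+1}-Tg_k=(a_{k+1}-a_k)T^{k+1}f$ for $0\le k\le n$. Apply the hypothesis to $\sum_kz^{-k}g_k$ and integrate over $|z|=1$. By Parseval's identity,
\[
\sigma^2\|T^nf\|^2\sum_ka_k^2\le\sigma^2\sum_k\|g_k\|^2\le\|f\|^2\sum_{k=0}^n(a_{k+1}-a_k)^2\le\frac{16\|f\|^2}{(n+1)^2}\sum_ka_k^2 .\qedhere
\]
\end{proof}

The operator $T=RS$ is symmetric for the indefinite form $\langle S\cdot,\cdot\rangle$. The damping forces approximate eigenvectors on the unit circle to have positive Krein signature for this form, so their eigenvalues must be almost real. They also stay away from $-1$, as the eigenvalues of the Cayley map do. This leaves only $z=1$.

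\begin{lemma}\label{lem:krein}
Let $\|f\|=|z|=1$, $\sigma=\|(z-T)f\|$ and $\eta=\sqrt{2\sigma/\gamma}$. If $\eta\le1/6$, then $\|f-Tf\|\le4\sigma$ and $\|PQf\|\ge1/2$. Moreover, every $\psi$ with $P\psi=0$ satisfies
\begin{equation}\label{eq:pairing}
2|\langle Qf,\psi\rangle|\le4\sigma\|\psi\|+\eta\big(\|(I+R)\psi\|+\|(I+S)(I-Q)\psi\|\big)\;.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde f=Sf$. By \eqref{eq:RS},
\[
\gamma\|f-Qf\|^2+\gamma\|\tilde f-P\tilde f\|^2\le\big(\|f\|^2-\|\tilde f\|^2\big)+\big(\|\tilde f\|^2-\|Tf\|^2\big)\le2\sigma\;.
\]
So $\|f-Qf\|$, $\|\tilde f-Qf\|$ and $\|\tilde f-P\tilde f\|$ are at most $\eta$. It follows that $\|f-\tilde f\|\le2\eta$, $\|Tf-\tilde f\|\le2\eta$ and $\|f-PQf\|\le3\eta$. The last bound gives $\|PQf\|\ge1/2$. The first two give $|z-1|\le\sigma+4\eta<1$, so $\operatorname{Re}z>0$.

The numbers $\langle f,\tilde f\rangle=\langle f,Sf\rangle$ and $\langle Tf,\tilde f\rangle=\langle R\tilde f,\tilde f\rangle$ are real, and the first is at least $1-2\eta\ge2/3$. Taking the imaginary part of $\langle zf-Tf,\tilde f\rangle$ gives $|\operatorname{Im}z|\le3\sigma/2$. Hence $|z-1|\le3\sigma$ and $\|f-Tf\|\le4\sigma$.

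Finally, $f+\tilde f$ equals both $(f-Tf)+(I+R)\tilde f$ and $(I+S)f$. Since $R$ commutes with $P$ and $S$ commutes with $Q$,
\begin{align*}
\langle f+\tilde f,\psi\rangle&=\langle f-Tf,\psi\rangle+\langle\tilde f-P\tilde f,(I+R)\psi\rangle\;,\\
\langle f+\tilde f,\psi\rangle&=2\langle Qf,\psi\rangle+\langle f-Qf,(I+S)(I-Q)\psi\rangle\;.
\end{align*}
Comparing the two lines gives \eqref{eq:pairing}.
\end{proof}

\subsection{Upper Bound on the Relaxation Time}

The bound below has the same form as the continuous-time rate of \cite{CLW2023}, and we likewise obtain a test function from a Poisson equation and Bochner's identity. The Hessian and the non-Gaussianity $\omega$ only have to be controlled as quadratic forms.

\begin{prop}\label{prop:upper}
Suppose there are $\delta>0$ and $K,C_1\ge0$ such that, for all bounded smooth $F$ with bounded gradient, all $Z\in C_c^\infty(\R^\Lambda;\R^\Lambda)$ and all $s\in\Lambda$,
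\begin{align}
\delta\Var_\pi F&\le\|\nabla F\|^2\;,\tag{H1}\\
-\E_\pi[Z\cdot\nabla^2U\,Z]&\le\tfrac12\|\nabla Z\|^2+K\|Z\|^2\;,\tag{H2}\\
\|\omega(b_s)F\|^2&\le C_1\|\nabla F\|^2+K\|F\|^2\;.\tag{H3}
\end{align}
Then, for either rule and with $C$ depending only on $C_1$,
\[
\trel\le C\Big(\frac1\gamma+\frac K{\gamma\delta}+\frac\gamma\delta\Big).
\]
\end{prop}

\begin{proof}
Let $\Theta=1+(K+\gamma^2)/\delta$. For a vector-valued function $X$, write
\[
\|X\|_*^2=\|\nabla X\|^2+(K+\gamma^2)\|X\|^2 .
\]
In this norm $B$ and $B^{\rm T}$ are contractions, and by \eqref{eq:cond} $P$ and $Q$ have norm at most $3$.

\emph{Step 1: a Poisson equation.} Let $g\in C_c^\infty$, $Z=\nabla g$ and $F=-\operatorname{div}Z+\nabla U\cdot Z$. Such $F$ are dense in $L^2_0$, because the map $g\mapsto F$ is essentially self-adjoint \cite[\S3.2]{BGL2014} and the kernel of its closure consists of the constants. From $\|Z\|^2=\langle g,F\rangle$ and (H1) we get $\|Z\|^2\le\|F\|^2/\delta$. Bochner's identity and (H2) give
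\[
\|F\|^2=\|\nabla Z\|^2+\E_\pi[Z\cdot\nabla^2U\,Z]\ge\tfrac12\|\nabla Z\|^2-K\|Z\|^2 .
\]
Hence $\|Z\|_*^2\le3\Theta\|F\|^2$.

\emph{Step 2: the test function.} Let $X=P\nabla_xg$, $Y=B^{\rm T}X$ and $\psi=Y\cdot\zeta$. Then $X$ and $Y$ are smooth, compactly supported functions of $x$, and
\[
P\psi=0\;,\qquad\|\psi\|\le\sqrt{2/\delta}\,\|F\|\;,\qquad\|Y\|_*\lesssim\sqrt\Theta\,\|F\|\;.
\]
Put $H=-\operatorname{div}_xX+X\cdot\nabla_xU$. For every smooth, compactly supported function $\theta$ of $x$, integration by parts gives
\[
\langle F,\theta\rangle=\langle\nabla_xg,\nabla_x\theta\rangle=\langle X,\nabla_x\theta\rangle=\langle H,\theta\rangle\;.
\]
So $PF=PH$. Integration by parts in $x$ at fixed $y$ gives $QH=0$. The function $H$ depends on $y$ only through the term $-X\cdot By$, so $PH-H=\psi$. Therefore
\begin{equation}\label{eq:Qpsi}
Q\psi=QPF\;.
\end{equation}

\emph{Step 3: both half sweeps nearly reverse $\psi$.} By \eqref{eq:linear} and (H3), $\|(I+R)\psi\|\lesssim\|Y\|_*$. For the other half sweep we show that $\psi$ is nearly affine in $x$. We have
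\[
\nabla_x\psi=\sum_j\zeta_j\nabla_xY_j+A\;,\qquad A=-B\,\big(m'(b_j)Y_j\big)_j\;,
\]
and the sum has norm at most $\sqrt2\|\nabla Y\|$. Since $|\nabla b_j|\le1$, Lemma~\ref{lem:site} gives
\[
|\nabla(m'(b_j)Y_j)|\lesssim|\nabla Y_j|+\omega(b_j)|Y_j|\;.
\]
So $\|A\|_*\lesssim\|Y\|_*$ by (H3). The remainder $r=\psi-Q\psi-(QA)\cdot\xi$ satisfies $Qr=0$ and $\nabla_xr=\sum_j\zeta_j\nabla_xY_j+(A-QA)$. Applying the conditional Poincar\'e inequality to $r$ and then to $A$ gives $\|r\|\lesssim\|Y\|_*$. By \eqref{eq:linear} and (H3) again,
\[
\|(I+S)(I-Q)\psi\|\le2\|r\|+\|(I+S)((QA)\cdot\xi)\|\lesssim\|Y\|_*+\|QA\|_*\lesssim\|Y\|_*\;.
\]
The map $g\mapsto\psi$ is linear, so these bounds extend to complex $g$.

\emph{Step 4: conclusion.} Take $f\in L^2_0$ and $z$, $\sigma$, $\eta$ as in Lemma~\ref{lem:krein}. If $\eta>1/6$, then $\sigma>\gamma/72$. Suppose that $\eta\le1/6$. By \eqref{eq:Qpsi}, $\langle Qf,\psi\rangle=\langle PQf,F\rangle$. Taking the supremum over $F$ in \eqref{eq:pairing} gives
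\[
1\le2\|PQf\|\lesssim\sigma/\sqrt\delta+\sqrt{\sigma\Theta/\gamma}\;.
\]
Now $\Theta/\gamma\ge1/\gamma+\gamma/\delta\ge2/\sqrt\delta$, so $\sigma\gtrsim\gamma/\Theta$ in both cases. Lemma~\ref{lem:resolvent}, applied on $L^2_0$, gives $\trel\lesssim\Theta/\gamma$.
\end{proof}

\subsection{Lower Bounds on the Relaxation Time}

As for lifted Markov chains \cite{CLP1999}, a square root is the most that can be gained.

\begin{prop}\label{prop:lower}
Let $F\in L^2_0$ be real with $\|F\|=1$ and $\|\nabla F\|^2=\delta'$. Then every sweep made of a $\pi$-preserving update of $y$ and a $\pi$-preserving update of $x$ has $\trel\ge1/(8\sqrt{\delta'})$. The heat bath has $\trel\ge1/(16\delta')$.
\end{prop}

\begin{proof}
By \eqref{eq:cond}, $\|F-PF\|+\|F-QF\|\le2\sqrt{\delta'}$. The two updates are contractions $R'$ and $S'$ with $R'P=P$ and $S'Q=Q$. Hence $\|R'S'F-F\|\le4\sqrt{\delta'}$ and $\|(R'S')^nF\|\ge1-4n\sqrt{\delta'}$. This proves the first claim.

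The second claim is trivial if $\delta'>1/4$. Otherwise $H=PF$ satisfies $\|H\|^2\ge1/2$ and $\|H-QH\|^2\le4\delta'$. Since $0\le PQP\le I$, Bernoulli's inequality gives
\[
\langle(PQ)^nH,H\rangle=\langle(PQP)^nH,H\rangle\ge\|H\|^2-n\|H-QH\|^2\ge(1-8n\delta')\|H\|^2 .\qedhere
\]
\end{proof}

\subsection{Strong Accuracy and Ergodicity in One Dimension}\label{sec:1d}

The accuracy proof identifies Rule A as a small perturbation of a damped form of Walsh's scheme on characteristic diamonds \cite{Wa2006}.

\begin{proof}[Proof of Theorem~\ref{thm:1d}]
Here $|w''-1|\lesssim h$. The Holley--Stroock perturbation lemma gives (H1) with $\delta\gtrsim h$, and \eqref{eq:units} gives (H2) with $K\lesssim h$. We have $\E_{\nu_b}U_b'=0$ and $|U_b'(v)-(v-v_*)|\lesssim h|v-v_*|$. With \eqref{eq:moments} this gives $\omega\lesssim h$, and hence (H3). Since $\gamma$ is of order $\eps$, Proposition~\ref{prop:upper} proves part 1.

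For part 2, Caffarelli's contraction theorem \cite{Ca2000} shows that $\tau'$ lies between $(\sup w'')^{-1/2}$ and $(\inf w'')^{-1/2}$. So $\tau(z)=m(b)+z+O(\eps^2(1+|z|))$. If $v=\tau(z)$ is the current value, then $\E_{\nu_b}U_b'=0$ gives
\[
m(b)=b-\eps c_\eps V'(c_\eps v)+O(\eps^2(1+|z|))\;.
\]
In particular $|z|\lesssim1+|v-b|+\eps c_\eps|V'(c_\eps v)|$. With $\alpha=1-\gamma=(2-\Gamma\eps)/(2+\Gamma\eps)$, the new value $v'$ satisfies
\[
v'+\alpha v=(1+\alpha)m(b)+\sqrt{1-\alpha^2}\,\mathcal N+O(\eps^2(1+|z|+|\mathcal N|))\;.
\]
Multiply by $2c_\eps/(1+\alpha)$, and use $c_\eps^2=\eps/2$ and $2c_\eps b=u^n_{j+1}+u^n_{j-1}$. This gives
\begin{equation}\label{eq:diamond}
\begin{aligned}
u^{n+1}_j+u^{n-1}_j-u^n_{j+1}-u^n_{j-1}={}&\sqrt{\Gamma/2}\;W(\Diamond^n_j)-\eps^2V'(u^{n-1}_j)\\
&-\tfrac{\Gamma\eps}2(u^{n+1}_j-u^{n-1}_j)+\varrho^n_j\;,
\end{aligned}
\end{equation}
where
\[
|\varrho^n_j|\lesssim\eps^2\Big(\sqrt\eps\,(1+|\mathcal N|)+|2u^{n-1}_j-u^n_{j+1}-u^n_{j-1}|+\eps^2|V'(u^{n-1}_j)|\Big).
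\]

Extend all fields periodically in $s$, and let $\triangle$ be the backward light cone of $(t,s)$. By d'Alembert's formula, with the friction term integrated in time,
\begin{equation}\label{eq:mild}
\begin{aligned}
u(t,s)={}&u^{\rm free}(t,s)+\sqrt{\Gamma/2}\;W(\triangle)-\frac12\int_\triangle V'(u)\\
&-\frac\Gamma2\sum_\pm\int_0^t\big[u(r,s\pm(t-r))-u(0,s\pm(t-r))\big]\,dr\;.
\end{aligned}
\end{equation}
Gronwall's lemma shows that $u$ is bounded in $L^2(\mathbb P)$ and $\frac12$-H\"older in $s$. Then \eqref{eq:mild} shows that it is also $\frac12$-H\"older in $t$.

The function $u^{\rm free}$ solves \eqref{eq:diamond} with zero right-hand side. Hence $u^n_j-u^{\rm free}(n\eps,j\eps)$ is the sum of the right-hand sides of \eqref{eq:diamond} over the diamonds contained in the cone of $(n\eps,j\eps)$. These tile the cone except for a set of area $O(\eps)$ along its base. Let $E_k$ be the largest $L^2(\mathbb P)$ error in row $k$. We compare with \eqref{eq:mild} term by term in $L^2(\mathbb P)$.

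The noise terms differ by $O(\sqrt\eps)$. The force terms form a Riemann sum for the integral over $\triangle$. The friction terms telescope in each column to
\[
-\frac{\Gamma\eps}2\sum_{|i-j|\le n-2}\big(u_i^{n-|i-j|}-u_i^{\,i\bmod2}\big)\;,
\]
which is a Riemann sum for the last line of \eqref{eq:mild}. By H\"older continuity, both Riemann sums have error $O(\sqrt\eps+\eps\sum_{k\le n}E_k)$. Finally, $\varrho^k_i$ has norm $O(\eps^2(\sqrt\eps+E_{k-1}+E_k))$, and each row of the cone has $O(1/\eps)$ diamonds. Thus $E_n\lesssim\sqrt\eps+\eps\sum_{k\le n}E_k$, and the discrete Gronwall lemma finishes the proof.
\end{proof}

\section{Application to the $\varphi^4_2$ and $\varphi^4_3$ Fields}\label{sec:phi4}

We now assume the hypotheses of Theorem~\ref{thm:main}. Constants may depend on $d,\lambda,\mu,\bar\chi,\kappa$, but not on $\eps$ or $L$. The Hessian is a Schr\"odinger operator with random potential $3\lambda u^2+\mu_\eps$, so it is very negative only where $u^2$ is unusually small. We show that, in the sense of Laplace transforms, this is no more likely than for a free field of mass $O(\sqrt\ell)$. The remaining estimate is Gaussian.

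\subsection{Known Inequalities}

Write $\hat k^2=4\eps^{-2}\sum_i\sin^2(\eps k_i/2)$ for the symbol of $-\Delta$, which is comparable to $|k|^2$ on the dual lattice. The standard bounds $G_1(0)\lesssim\eps^{-1}$ and $\|G_1\|_3^3\lesssim\ell$ hold uniformly in $L\ge1$. In particular $w''\ge1+h\mu_\eps\ge1/2$ for small $\eps$, so \S\ref{sec:why} applies. We use four published results.

\begin{description}
\item[Log-Sobolev inequality] \cite[Theorem 1.1(i)]{BD2024}. There is $\rho=\rho(\lambda,\mu,\bar\chi)>0$ such that
\begin{equation}\label{eq:lsi}
\Ent_\pi(F^2)\le(2/\rho)\,\mathcal D(F)\;.
\end{equation}
\item[Infrared bound] \cite{FSS1976}. For $k\ne0$, $\ \eps^d\sum_se^{ik\cdot s}\E_\pi(u_0u_s)\le\hat k^{-2}$.
\item[Second Griffiths inequality] \cite{SG1973}. The covariance of $u_s^2$ and $u_{s'}^2$, and that of $u_s$ and $u_{s'}$, are nonnegative. This remains true if the mass term depends on the site.
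\item[Gaussian bound] \cite{Ne1975,SG1973}. For real $t$, $\ \E_\pi e^{tu_s}\le\exp(\frac12t^2\E_\pi u_s^2)$.
\end{description}

As in Gross's semiboundedness theorem \cite{Gr1975}, we use \eqref{eq:lsi} together with the entropy inequality. For $t>0$, a function $\Omega$ and a vector-valued function $X$, they give
\begin{equation}\label{eq:entropy}
\E_\pi\big[\Omega|X|^2\big]\le\frac2{\rho t}\sum_s\mathcal D(X_s)+\frac1t\log\big(\E_\pi e^{t\Omega}\big)\,\E_\pi|X|^2 .
\end{equation}

\subsection{Comparison with a Free Field}

Define $M\ge1$ by $M^2=\max\{1,\ \mu_\eps+3\lambda\E_\pi u_0^2\}$. Let $\E_M$ be expectation for the centered Gaussian field with covariance kernel $G_M$.

\begin{lemma}\label{lem:compare}
We have $M^2\lesssim\ell$ and $\chi\ge M^{-2}$. For every $J:\Lambda\to[0,\infty)$,
\begin{equation}\label{eq:laplace}
\E_\pi e^{-(J,u^2)}\le\E_Me^{-(J,u^2)} .
\end{equation}
\end{lemma}

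\begin{proof}
The two-point function is nonnegative, so its Fourier transform is at most $\chi$. By the infrared bound, it is at most
\[
\min(\chi,\hat k^{-2})\le(1+\hat k^2)^{-1}+4(1+\chi)(1+\hat k^2)^{-2} .
\]
Since $d\le3$, summing over $k$ gives
\begin{equation}\label{eq:variance}
\E_\pi u_0^2\le G_1(0)+C\;.
\end{equation}
The term $G_1(0)$ cancels against \eqref{eq:phi4}, and so $M^2\lesssim\ell$.

For $0\le\theta\le1$, let $\pi_\theta\propto e^{-\theta(J,u^2)}\pi$. This measure is centered, and $\E_{\pi_\theta}u_s^2\le\E_\pi u_0^2$ by the Griffiths inequality. By the Cram\'er--Rao inequality, its covariance matrix dominates the inverse of its Fisher information matrix. The latter is positive definite and equals the mean Hessian of the action. Thus, as symmetric matrices,
\[
\operatorname{Cov}(\pi_\theta)\succeq\eps^{-d}\big(-\Delta+\mu_\eps+3\lambda\E_{\pi_\theta}u^2+2\theta J\big)^{-1}\succeq\eps^{-d}\big(-\Delta+M^2+2\theta J\big)^{-1}.
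\]
Taking $\theta=0$ and testing on a constant vector gives $\chi\ge M^{-2}$. The right-hand side is the covariance of the Gaussian field tilted by $e^{-\theta(J,u^2)}$. Comparing diagonal entries,
\[
\frac d{d\theta}\log\E_\pi e^{-\theta(J,u^2)}=-\E_{\pi_\theta}(J,u^2)\le\frac d{d\theta}\log\E_Me^{-\theta(J,u^2)} .
\]
Integration over $\theta$ gives \eqref{eq:laplace}.
\end{proof}

\subsection{Lowest Eigenvalue for the Free Field}

Let $\wick{u^2}=u^2-G_M(0)$. For a box $\square\subset\Lambda$ of side at most $1/2$, define
\[
\tilde\Omega(u)=\sup\Big\{-\tfrac12\|Df\|_2^2-3\lambda(\wick{u^2},f^2)\ :\ \operatorname{supp}f\subset\square\,,\ \|f\|_2=1\Big\}.
\]
To treat all couplings we need all exponential moments of $\tilde\Omega$. In the spirit of the variational method of \cite{BG2020}, we shift the field by $v$ and use the favorable sign of the resulting term $(v^2,f^2)$.

\begin{lemma}\label{lem:gauss}
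For every $t>0$ there is a constant $C_t$ such that $\log\E_Me^{t\tilde\Omega}\le C_t\,\ell^{1+\kappa}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a variational bound.} Talagrand's inequality \cite{Ta1996} states that the relative entropy with respect to a Gaussian measure is at least half the squared Wasserstein distance in the Cameron--Martin norm. Combined with the Gibbs variational principle and $M\ge1$, it gives
\begin{equation}\label{eq:variational}
\log\E_Me^{t\tilde\Omega}\le\E_M\sup_{v\in\R^\Lambda}\Big\{t\,\tilde\Omega(u+v)-\tfrac12\|v\|_2^2-\tfrac12\|Dv\|_2^2\Big\}.
\end{equation}
Fix $v$ and an admissible $f$, and put
\[
N^2=1+\|Df\|_2^2+\|vf\|_2^2+\|v\|_2^2+\|Dv\|_2^2\;.
\]
Since $\wick{(u+v)^2}=\wick{u^2}+2uv+v^2$, the quantity to be maximized over $v$ and $f$ is at most
\begin{equation}\label{eq:tobound}
3\lambda t\,|(\wick{u^2},f^2)|+6\lambda t\,|(u,vf^2)|-c\,(N^2-1)\;,\qquad c=\min\{t/2,\,3\lambda t,\,1/2\}\;.
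\end{equation}

\emph{Step 2: deterministic estimates.} Fix $p\ge60$ with $p/(p-3)\le1+\kappa$, and let $p'$ be its conjugate exponent. For $d\le3$ and $L\ge1$, the discrete Sobolev inequality gives $\|v\|_6+\|f\|_6\lesssim N$. By interpolation, $\|f\|_q\lesssim N^{3(1/2-1/q)}$ for $2\le q\le6$. Let $1/q_1=1/2-1/p$ and $1/q_2=1/3-1/p$. The discrete product rule and H\"older's inequality give
\begin{equation}\label{eq:holder}
\begin{aligned}
\|f^2\|_{p'}+\|D(f^2)\|_{p'}+\|vf^2\|_{p'}&\lesssim\big(1+\|Df\|_2+\|vf\|_2\big)\|f\|_{q_1}\lesssim N^{1+3/p},\\
\|D(vf^2)\|_{p'}&\lesssim\|Dv\|_2\|f\|_{2q_1}^2+\|v\|_6\|f\|_{q_2}\|Df\|_2\lesssim N^{5/2+3/p}.
\end{aligned}
\end{equation}

\emph{Step 3: stochastic estimates.} Let $|\cdot|_p$ be the $L^p$ norm over the sites within distance $\eps$ of $\square$. Any function $g$ on $\Lambda$ can be written as $g=r^2G_rg+D^*DG_rg$. So, for $\varphi$ supported in $\square$,
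\begin{equation}\label{eq:duality}
|(g,\varphi)|\le|r^2G_rg|_p\,\|\varphi\|_{p'}+|DG_rg|_p\,\|D\varphi\|_{p'}\;.
\end{equation}
For $r\ge1$, the pointwise variances of $r^2G_ru$ and $DG_ru$ are respectively at most
\[
L^{-d}\sum_k\frac{r^4}{(r^2+\hat k^2)^2(1+\hat k^2)}\lesssim r\qquad\text{and}\qquad L^{-d}\sum_k\frac1{(r^2+\hat k^2)^2}\lesssim\frac1r\;.
\]
By Minkowski's inequality, every moment of
\[
\Xi_1=\sum_{r=1,2,4,\dots}\Big(r^{-3/5}|r^2G_ru|_p+r^{2/5}|DG_ru|_p\Big)
\]
is therefore bounded. The field $\wick{u^2}$ has covariance kernel $2G_M(s)^2$, and $0\le G_M(s)\le G_1(s)$. Hence, at every site,
\[
\E_M\big(G_1\wick{u^2}\big)^2+\E_M\big|DG_1\wick{u^2}\big|^2=2\,\eps^d\sum_sG_1(s)G_M(s)^2\le2\|G_1\|_3^3\lesssim\ell\;.
\]
By Gaussian hypercontractivity, $\Xi_2=|G_1\wick{u^2}|_p+|DG_1\wick{u^2}|_p$ satisfies $\E_M\Xi_2^n\lesssim\ell^{n/2}$ for every fixed real $n\ge1$.

\emph{Step 4: conclusion.} Apply \eqref{eq:duality} and \eqref{eq:holder} to $g=\wick{u^2}$ with $r=1$, and to $g=u$ with a dyadic $r$ comparable to $N^{3/2}$. We get
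\[
|(\wick{u^2},f^2)|\lesssim\Xi_2N^{1+3/p}\;,\qquad|(u,vf^2)|\lesssim\Xi_1N^{19/10+3/p}\le\Xi_1N^{39/20}\;.
\]
Both exponents are less than $2$. By Young's inequality, \eqref{eq:tobound} is at most $C_t(1+\Xi_1^{40}+\Xi_2^{2p/(p-3)})$, whatever $v$ and $f$ are. Inserting this in \eqref{eq:variational} proves the lemma.
\end{proof}

\subsection{Effective Convexity}

The lowest eigenvalue is not itself a Laplace transform in $u^2$. We pass through the trace of the heat semigroup, which is one.

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
Let $\mathcal H=-\Delta+3\lambda\wick{u^2}$. For a box $\square$ as above, let $\mathcal H_\square$ and $\Delta_\square$ be the principal submatrices on $\square$. Let $-\Omega_\square(u)$ be the lowest eigenvalue of $\mathcal H_\square$.

By the Feynman--Kac formula for the random walk killed outside $\square$, the function $u\mapsto\tr e^{-t\mathcal H_\square}$ is a mixture, with nonnegative weights, of functions $e^{-(J,u^2)}$. Here $J\ge0$ is a multiple of the occupation time of the walk. Also, $\mathcal H_\square\succeq-\frac12\Delta_\square-\tilde\Omega$. Lemma~\ref{lem:compare} therefore gives
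\[
\E_\pi e^{t\Omega_\square}\le\E_\pi\tr e^{-t\mathcal H_\square}\le\E_M\tr e^{-t\mathcal H_\square}\le\tr\big(e^{t\Delta_\square/2}\big)\,\E_Me^{t\tilde\Omega} .
\]
The last trace is at most $CL^{-d}\sum_ke^{-t\hat k^2/2}\le C_t$. By Lemma~\ref{lem:gauss},
\begin{equation}\label{eq:expmoment}
\log\E_\pi e^{t\Omega_\square}\le C_t\,\ell^{1+\kappa}\qquad\text{for every }t>0\;.
\end{equation}

Next we localize, to make the bound uniform in the volume. Cover $\Lambda$ by such boxes, and choose functions $\vartheta_\square$ supported in $\square$ with $\sum_\square\vartheta_\square^2=1$ and $\sum_\square|D\vartheta_\square|^2\lesssim1$. For neighboring sites $s$ and $s'$,
\[
\sum_\square\big(\vartheta_\square(s)Z_s-\vartheta_\square(s')Z_{s'}\big)^2=(Z_s-Z_{s'})^2+Z_sZ_{s'}\sum_\square\big(\vartheta_\square(s)-\vartheta_\square(s')\big)^2 .
\]
Summing over edges gives $Z\cdot\mathcal HZ\ge-\sum_\square\Omega_\square|\vartheta_\square Z|^2-C|Z|^2$. Moreover, $-\Delta+V''(u)=\mathcal H+\mu_\eps+3\lambda G_M(0)$, and
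\[
G_1(0)-G_M(0)=L^{-d}\sum_k\frac{M^2-1}{(1+\hat k^2)(M^2+\hat k^2)}\lesssim M\lesssim\sqrt\ell\;.
\]
By \eqref{eq:phi4}, $\mu_\eps+3\lambda G_M(0)\ge-C\sqrt\ell$. Therefore
\[
-Z\cdot(-\Delta+V''(u))Z\le\sum_\square\Omega_\square(u)\,|\vartheta_\square Z|^2+C\sqrt\ell\,|Z|^2 .
\]
Take expectations. Apply \eqref{eq:entropy} and \eqref{eq:expmoment} to each $X=\vartheta_\square Z$, with $t=4/\rho$. The functions $\vartheta_\square$ do not depend on $u$, so $\sum_\square\mathcal D(\vartheta_\square(s)Z_s)=\mathcal D(Z_s)$. Summing over the boxes proves the theorem.
\end{proof}

\subsection{Dynamical Exponent}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify the hypotheses of Proposition~\ref{prop:upper}. By \eqref{eq:units} and \eqref{eq:lsi}, (H1) holds with $\delta=h\rho$. Multiplying Theorem~\ref{thm:hessian} by $h$ gives (H2) with $K=Ch\ell^{1+\kappa}$.

For (H3), note that $w'''(v)=6\lambda_\eps v$, where $\lambda_\eps=\lambda hc_\eps^2$. So $\Var_{\nu_b}(w'')\le72\lambda_\eps^2\,\E_{\nu_b}v^2$. Next,
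\[
U_b'(v)=w''(v_*)(v-v_*)+3\lambda_\eps v_*(v-v_*)^2+\lambda_\eps(v-v_*)^3
\]
has mean zero under $\nu_b$. By \eqref{eq:moments}, $|m-v_*|\lesssim\lambda_\eps(1+|v_*|)$ and $v_*^2\le2\E_{\nu_b}v^2+4$. Hence
\[
\omega(b_s)^2\lesssim\lambda_\eps^2(1+\Omega_s)\;,\qquad\Omega_s=\E_\pi\big(\phi_s^2\mid\phi_{s'},\ s'\ne s\big)\;.
\]
Let $a=\E_\pi\phi_s^2$. Averaging the Gaussian bound over a normally distributed $t$ gives $\E_\pi e^{\phi_s^2/(4a)}\le\sqrt2$. By Jensen's inequality, $\E_\pi e^{\Omega_s/(4a)}\le\sqrt2$. So \eqref{eq:entropy} and \eqref{eq:units} give
\[
\|\omega(b_s)F\|^2\lesssim\lambda_\eps^2(1+a)\big(h^{-1}\|\nabla F\|^2+\|F\|^2\big)\;.
\]
Since $c_\eps^2\lesssim\eps^{-1}$, and $\E_\pi u_0^2\lesssim\eps^{-1}$ by \eqref{eq:variance},
\[
\lambda_\eps^2(1+a)=\lambda^2h^2c_\eps^2\big(c_\eps^2+\E_\pi u_0^2\big)\lesssim h^2\eps^{-2}\lesssim h\;.
\]
This proves (H3) with $C_1\lesssim1$, after enlarging the constant in $K$. Proposition~\ref{prop:upper} now gives part 1.

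For part 2, let $F=\chi^{-1/2}L^{-d/2}\eps^d\sum_su_s$. It has mean zero, $\|F\|=1$ and $\|\nabla F\|^2=h/\chi\le\eps^2/(4\chi)$. Proposition~\ref{prop:lower} gives the two bounds on $\trel$, and Lemma~\ref{lem:compare} gives the bound on $\chi$.
\end{proof}

\section{Conclusion}\label{sec:end}

The Cayley map and checkerboard overrelaxation are both products of two conditional reflections. In this form the construction extends to nonlinear forces without bias, and a Krein signature argument excludes slow modes at nonzero frequency. At frequency zero, what matters is the Hessian of the action as a quadratic form on vector fields. For $\varphi^4_2$ and $\varphi^4_3$, comparison with a free field shows that the negative part of this form is at most logarithmic. As a result, overrelaxation relaxes these fields in $\eps^{-1+o(1)}$ sweeps, where the heat bath needs $\eps^{-2+o(1)}$.

Three questions remain open. First, we do not know whether the logarithm in three dimensions is necessary. It enters the proof only through the second counterterm $\|G_1\|_3^3$. Second, $\trel$ controls autocorrelations and convergence from a warm start, and a comparable bound from a cold start would need an entropic version of Proposition~\ref{prop:upper}. Third, we have proved pathwise convergence to \eqref{eq:spde} only for $d=1$.

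\end{document}
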